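\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\pt}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Geometric Control and Minimal Control Times for Hyperbolic Equations with Interior Degeneracy $|x|^\alpha$}
\author{Claude}
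\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Dirichlet boundary control of $\pt_{tt}\varphi-\Div(|x|^\alpha\nabla\varphi)=0$, $0<\alpha<2$, in a bounded domain of $\R^N$, $N\ge2$, containing the origin. The boundary is smooth and has finite-order contact with geodesics. Rays are continued through the origin by turning their polar angle through $2\pi/(2-\alpha)$. We prove exact null controllability in every time greater than the length of the longest unobserved ray, provided that the directions in which unobserved rays return to the origin form a null set. If there are no such directions and the control is localized by a continuous cut-off, this length is the minimal time. This is always the case for the control region $\{x\cdot\nu>0\}$ of Yang and Guo. We also give examples in which the degenerate equation is controllable strictly faster than its uniformly hyperbolic approximations.
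\end{abstract}

\section{Introduction}\label{S1}

For uniformly hyperbolic equations, the Hilbert Uniqueness Method (HUM) reduces controllability to observability \cite{Lions}. Multipliers give explicit control times \cite{Komornik,Lions}. The sharp time is given by the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, which is necessary and sufficient when the control is localized by a continuous cut-off \cite{BG}.

Degenerate hyperbolic equations in one dimension are treated in \cite{ACL,Gueye}. In higher dimensions, with the coefficient $|x|^\alpha$, Yang and Wu \cite{YW} use an interior control whose support contains the degenerate point. The closest work to ours is that of Yang and Guo \cite{YG}, who obtain controllability from the boundary alone, in an explicit time, by smoothing the coefficient. Boundary stabilization is studied in \cite{YGSZ}. These papers do not determine the minimal control time, and \cite{YG} raises the propagation of waves near the degenerate point as an open problem.

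Let $N\ge2$ and $\alpha\in(0,2)$, and let $\Om\subset\R^N$ be a bounded connected open set with $0\in\Om$ and outer normal $\nu$. We consider
\begin{equation}\label{control}
\begin{cases}
\pt_{tt}\varphi-\Div(|x|^\alpha\nabla\varphi)=0,&\text{in }Q=(0,T)\times\Om,\\
\varphi=\chi f,&\text{on }\Sigma=(0,T)\times\pt\Om,\\
\varphi(0)=\varphi^0,\ \pt_t\varphi(0)=\varphi^1,&\text{in }\Om.
\end{cases}
\end{equation}
Here $\chi\in C(\pt\Om)$ is fixed, $\Ga=\{\chi\ne0\}$ is the control region, and solutions are defined by transposition. Denote
\begin{equation}\label{notation}
w=|x|^\alpha,\quad \beta=1-\frac\alpha2,\quad \rho=\frac{|x|^\beta}{\beta},\quad \theta=\frac{x}{|x|}\in\Sp=\Sp^{N-1},\quad R=\max_{\overline\Om}\rho .
\end{equation}
The system is \emph{exactly null controllable} in time $T$ if every $(\varphi^0,\varphi^1)\in L^2(\Om)\times H^{-1}(\Om;w)$ is driven to rest at time $T$ by some $f\in L^2(\Sigma)$. In this notation, \cite[Theorem 1.2]{YG} gives controllability for $C^2$ domains, with controls in $L^2((0,T)\times\Ga_0)$, where
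\begin{equation}\label{YGtime}
\Ga_0=\{x\in\pt\Om\colon x\cdot\nu>0\}\quad\text{and}\quad T>\tfrac83\max\{1,2-\alpha\}\,R .
\end{equation}

The metric associated with \eqref{control} is the cone metric $g=w^{-1}\mathrm dx^2=\mathrm d\rho^2+\beta^2\rho^2\mathrm d\theta^2$. We make the usual assumption of geometric control theory:
\begin{equation}\label{H}
\pt\Om\in C^\infty,\text{ and no geodesic of $g$ has contact of infinite order with }\pt\Om. \tag{H}
\end{equation}
Every real-analytic boundary satisfies \eqref{H}; see Section \ref{S2.2}. Under \eqref{H}, the unit-speed generalized geodesics of Melrose and Sj\"ostrand, which reflect on $\pt\Om$ or glide along it, are uniquely defined until they reach the origin.

\begin{definition}\label{Dray}
Two directions $\theta,\theta'\in\Sp$ are \emph{related}, written $\theta\sim\theta'$, if
\[
\theta\cdot\theta'=\cos\frac{\pi}{\beta}=\cos\frac{2\pi}{2-\alpha}.
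\]
A \emph{ray} is a continuous curve in $\overline\Om$, defined on an open interval, which is a generalized geodesic away from the origin. Whenever it reaches the origin along $\R_+\theta$, it must leave along some $\R_+\theta'$ with $\theta'\sim\theta$.

A ray is \emph{unobserved} if it is an ordinary geodesic of $g$ near each time at which it belongs to $\Ga$. Thus it may graze $\Ga$, but it neither reflects nor glides there. We denote by $T_\Ga\in(0,\infty]$ the supremum of the lengths of unobserved rays. We denote by $\Lambda_\Ga\subset\Sp$ the set of directions in which an unobserved ray leaves the origin and later returns to it.
\end{definition}

A wave that hits the tip of a cone is diffracted into all directions \cite{CT,MW}, so energy does not travel only along these rays. Our first result shows that they nevertheless determine the control time.

\begin{theorem}\label{T1}
Assume \eqref{H}, and let $\chi\in C(\pt\Om)$.
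\begin{itemize}
\item[(i)] If $\Lambda_\Ga$ has measure zero in $\Sp$, then \eqref{control} is exactly null controllable for every $T>T_\Ga$.
\item[(ii)] If $\Lambda_\Ga=\emptyset$, or if $2/(2-\alpha)$ is an integer, then \eqref{control} is not exactly null controllable for any $T<T_\Ga$.
\end{itemize}
\end{theorem}

For the control region of \cite{YG}, no assumption on $\Lambda_\Ga$ is needed.

\begin{theorem}\label{T2}
Assume \eqref{H}, and let $\chi\in C(\pt\Om)$ with $\Ga\supset\Ga_0$. Then \eqref{control} is exactly null controllable for $T>T_\Ga$, and it is not for $T<T_\Ga$. Moreover, $T_\Ga\le2R$. This inequality is strict unless there are points $x,x'\in\pt\Om$, possibly equal, with $\rho(x)=\rho(x')=R$ and $x/|x|\sim x'/|x'|$.
\end{theorem}

With $\chi=\max\{x\cdot\nu,0\}$, this replaces the time in \eqref{YGtime} by $T_{\Ga_0}\le 2R$ for domains satisfying \eqref{H}. If $x\cdot\nu>0$ on all of $\pt\Om$, for instance if $\Om$ is convex, we may take $\chi=1$. Then \eqref{control} is precisely the system of \cite{YG}, and Theorem \ref{T2} gives its minimal time. Theorem \ref{T1} also applies to some regions smaller than $\Ga_0$ (Remark \ref{Rsmall}).

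The minimal time cannot in general be reached by smoothing the coefficient.

\begin{corollary}\label{C1}
Let $2/(2-\alpha)$ not be an integer, let $\Om$ be an ellipsoid centered at the origin with a single longest axis, and let $\chi=1$. Then $T_\Ga<2R$, and \eqref{control} is exactly null controllable for $T\in(T_\Ga,2R)$. For such $T$ and all small $\e>0$, controllability in time $T$ fails if $w$ is replaced by any positive radial $w_\e\in C^2(\R^N)$ with $w_\e=w$ for $|x|\ge\e$.
\end{corollary}

The approximations in \cite{YG} are of this form.

We use the following known tools. Away from the origin we use defect measures and the compactness--uniqueness method \cite{BLR,BG,Gerard,Lebeau}. Near the origin we use separation of variables on a cone \cite{CT} and radiation fields \cite{Friedlander}; see \cite{BM,MYang} for radiation fields and the scattering matrix on cones. The relation $\sim$ is the geometric relation of \cite{MW}. The main new step is Proposition \ref{Ptip}: a high-frequency wave that escapes observation for longer than $T_\Ga$ is not diffracted. It rests on a uniqueness property of the scattering matrix, in the spirit of the anti-locality theorem of \cite{SG}.

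The paper is organized as follows. Section \ref{S2} contains preliminaries. Section \ref{S3} studies scattering by the degenerate point. In Section \ref{S4} we prove the observability inequality, its optimality, and the main results. Section \ref{S5} lists the cases that remain open.

\section{Preliminaries}\label{S2}

\subsection{Solution spaces and a multiplier estimate}

Let $H_0^1(\Om;w)$ be the completion of $C_0^\infty(\Om)$ for the norm $(\int_\Om w|\nabla u|^2\df x)^{1/2}$, and let $H^{-1}(\Om;w)$ be its dual. Let $\A=-\Div(w\nabla\,\cdot)$ be the associated self-adjoint operator in $L^2(\Om)$. We consider real solutions of
\begin{equation}\label{free}
\pt_{tt}u+\A u=0,\qquad (u,\pt_tu)|_{t=0}\in H_0^1(\Om;w)\times L^2(\Om),
\end{equation}
with energy density and conserved energy
\[
e(u)=\tfrac12\big(u_t^2+w|\nabla u|^2\big),\qquad E(u)=\int_\Om e(u)\df x .
\]
By \cite[Section 2]{YG}, the embedding $H_0^1(\Om;w)\hookrightarrow L^2(\Om)$ is compact. Also, a solution with a source $F$ satisfies
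\begin{equation}\label{hidden}
\|\pt_\nu u\|_{L^2(\Sigma)}^2\le C\big(E(u)|_{t=0}+\|F\|_{L^2(Q)}^2\big).
\end{equation}
By HUM \cite{Lions}, system \eqref{control} is exactly null controllable in time $T$ if and only if the solutions of \eqref{free} satisfy
\begin{equation}\label{obs}
E(u)\le C\iint_\Sigma\chi^2|\pt_\nu u|^2\df S\df t .
\end{equation}

Let $X(t,x)$ be a $C^1$ vector field vanishing near $x=0$. Multiplying \eqref{free} by $X\cdot\nabla u$ gives the Rellich identity
\begin{equation}\label{rellich}
\begin{split}
\frac12\iint_\Sigma w(X\cdot\nu)|\pt_\nu u|^2
={}&\Big[\int_\Om u_t\,X\cdot\nabla u\Big]_0^T+\frac12\iint_Q(u_t^2-w|\nabla u|^2)\Div X\\
&+\iint_Q\Big(w\nabla u\cdot(DX)\nabla u-u_t\,X_t\cdot\nabla u-\frac12(X\cdot\nabla w)|\nabla u|^2\Big).
\end{split}
\end{equation}
The next lemma is the classical computation of \cite{Komornik}. The same multiplier appears in \cite{YGSZ}.

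\begin{lemma}\label{Lmult}
If $\pt\Om\in C^2$, then every solution of \eqref{free} satisfies
\[
\int_0^T\!\!\int_{\Ga_0}w\,(x\cdot\nu)|\pt_\nu u|^2\df S\df t\ge2\beta(T-2R)E(u).
\]
\end{lemma}

\begin{proof}
By \eqref{hidden}, we may take data in $D(\A)\times H_0^1(\Om;w)$, so that $u$ is $H^2$ away from the origin. Derive \eqref{rellich} with $X=x$ on $\Om\cap\{|x|>r\}$. The terms on the inner sphere are bounded by $Cr\int_0^T\int_{|x|=r}e(u)$. Since $e(u)\in L^1(Q)$, they tend to zero along a sequence $r\to0$. Hence \eqref{rellich} holds for $X=x$. Using $\iint_Q(u_t^2-w|\nabla u|^2)=[\int_\Om uu_t]_0^T$, we obtain
\[
\frac12\iint_\Sigma w(x\cdot\nu)|\pt_\nu u|^2=\beta TE(u)+\Big[\int_\Om u_t(x\cdot\nabla u+mu)\Big]_0^T,\qquad m=\frac{N-\beta}2 .
\]
Now $\|x\cdot\nabla u+mu\|^2=\|x\cdot\nabla u\|^2-m(N-m)\|u\|^2\le\beta^2R^2\int_\Om w|\nabla u|^2$. So the integral in brackets is at most $\beta RE(u)$ in absolute value.
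\end{proof}

From now on we assume \eqref{H}.

\subsection{Rays}\label{S2.2}

A geodesic of $g$ stays in a plane through the origin. If $\vartheta$ is the polar angle in that plane, then $(\rho,\beta\vartheta)$ are locally Euclidean polar coordinates for $g$. Hence the nonradial geodesics are
\begin{equation}\label{geod}
\rho(t)=\sqrt{p^2+(t-s)^2},\qquad \theta(t)=\Theta\Big(\frac1\beta\arctan\frac{t-s}{p}\Big),
\end{equation}
where $p>0$, $s\in\R$, and $\Theta$ is a unit-speed great circle. The limiting case $p=0$ describes exactly the passages through the origin allowed in Definition \ref{Dray}.

If $\pt\Om$ is analytic, a geodesic with infinite-order contact would remain in $\pt\Om$ forever. By \eqref{geod} this is impossible, so \eqref{H} holds.

\begin{notation}\label{Nlabel}
To the geodesic \eqref{geod} we attach the time $s$ and the directions $\theta^\pm=\Theta(\pm\pi/(2\beta))$. The radial geodesics are the \emph{outgoing half-lines} $\rho=t-s$, $\theta=\theta^+$, and the \emph{incoming half-lines} $\rho=s-t$, $\theta=\theta^-$. Whenever $\theta^\pm$ is defined,
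\begin{equation}\label{label}
(t\mp\rho(t),\theta(t))\to(s,\theta^\pm)\quad\text{as }t\to\pm\infty,
\end{equation}
and $(s,\theta^\pm)$ depends continuously on the time, position and velocity of a point on the geodesic.
\end{notation}

We recall from \cite{MS} and \cite[Section 24.3]{Hormander} that, under \eqref{H}, the generalized geodesic flow is reversible and continuous. On a compact time interval, a generalized geodesic consists of finitely many geodesic arcs and gliding arcs.

\begin{lemma}\label{Lcompact}
Every sequence of rays on an interval $J$ has a subsequence converging locally uniformly to a ray. If the rays are unobserved, so is the limit.
\end{lemma}

\begin{proof}
Rays have unit speed, so the Arzel\`a--Ascoli theorem gives a limit $\gamma$. Away from the origin, $\gamma$ is a generalized geodesic by continuity of the flow. Near a time when $\gamma=0$, the approximating rays have the form \eqref{geod} with $p\ge0$, and we pass to the limit in $(p,s,\Theta)$. Finally, suppose that the rays are unobserved and $\gamma(t_1)\in\Ga$. Since $\Ga$ is open, they are eventually ordinary geodesics on a fixed neighborhood of $t_1$. Hence so is $\gamma$.
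\end{proof}

\begin{lemma}\label{Lconvex}
If $\Ga\supset\Ga_0$, then $\Lambda_\Ga=\emptyset$ and $T_\Ga\le2R$. Equality implies the existence of points $x,x'$ as in Theorem \ref{T2}.
\end{lemma}

\begin{proof}
Let $\ell(t)=\rho(\gamma(t))^2/2$, where $\gamma$ is an unobserved ray. By \eqref{geod}, $\ell''=1$ along geodesic arcs and across the origin. Reflection and gliding occur only where $x\cdot\nu\le0$. There the jump of the velocity, or the covariant acceleration, is a nonnegative multiple of $-\nu$, and $-\pt_\nu\rho\ge0$. Thus $\ell''\ge1$ in the sense of distributions.

If $\gamma(s)=0$, it follows that $\ell(t)\ge(t-s)^2/2$, so $\Lambda_\Ga=\emptyset$. Since $|\ell'|\le\rho\le R$, the length of $\gamma$ is at most $2R$. If $T_\Ga=2R$, Lemma \ref{Lcompact} gives an unobserved ray on $(-R,R)$. For this ray $\ell'(t)=t$, and $\rho\to R$ at both ends. Hence $\rho=|t|$. The ray therefore consists of two radial segments with related directions, and its endpoints are the required $x,x'$.
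\end{proof}

\subsection{Defect measures}

We use the phase space of points $(t,x,\omega)$ with $x\in\overline\Om\setminus\{0\}$ and $|\omega|_g=1$. Over $\pt\Om$, the velocity $\omega$ is identified with its mirror image. Such a point represents the two characteristic covectors $\pm(1,-\omega/w)$. We identify a geodesic with its lift to this space.

The following results are classical. See \cite{Gerard} for the interior, and \cite{BLR,Burq,BG,BL,Lebeau} for the boundary. They are local in $(t,x)$, so they apply to \eqref{free} away from $x=0$.

\begin{lemma}\label{Lmeasure}
Let $u_n$ be solutions of \eqref{free} whose data tend weakly to zero in the energy space. After extraction of a subsequence, there is a nonnegative Radon measure $\mu$ on phase space with the following properties.
\begin{itemize}
\item[(a)] Over $\R\times(\Om\setminus\{0\})$, $\mu$ is the microlocal defect measure of $u_n$ in $H^1$, and it is invariant under the geodesic flow. In particular, for a quadratic form $\mathfrak q$ with continuous coefficients compactly supported in this set,
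\[
\iint\mathfrak q(t,x;\pt_tu_n,\nabla u_n)\df x\df t\to\int\mathfrak q(t,x;1,-\omega/w)\df\mu .
\]
Also, $P\nabla_{t,x}u_n\to0$ in $L^2$ for every pseudodifferential operator $P$ of order $0$, compactly supported in this set, whose principal symbol vanishes on $\supp\mu$.
\item[(b)] If $\mu$ vanishes over a relatively open subset of $\R\times(\overline\Om\setminus\{0\})$, then $u_n\to0$ in $H^1$ on its compact subsets.
\item[(c)] A generalized geodesic that meets $\supp\mu$ remains in $\supp\mu$, in both time directions, as long as it avoids the origin.
\item[(d)] If $\pt_\nu u_n\to0$ in $L^2_{\rm loc}((0,T)\times\Ga)$, then $\supp\mu$ contains no nondiffractive point over $(0,T)\times\Ga$. That is, the generalized geodesics in $\supp\mu$ are unobserved for $0<t<T$.
\end{itemize}
\end{lemma}

The same statements hold in $\R^N$. For a smooth positive coefficient they hold with no exception at the origin.

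\section{Scattering by the degenerate point}\label{S3}

In this section we work in the whole space. Let $\A_0$ be the self-adjoint operator in $L^2(\R^N)$ defined by the closure of the form $\int w|\nabla v|^2\df x$ on $C_0^\infty(\R^N)$. Since $N+\alpha>2$, the space $C_0^\infty(\R^N\setminus\{0\})$ is a form core. We consider real solutions of
\begin{equation}\label{cone}
\pt_{tt}v+\A_0v=0 .
\end{equation}
Since $w|\nabla\rho|^2=1$, the usual energy argument shows that supports propagate with speed at most one in the variable $\rho$.

\begin{notation}
Set $d=N/\beta>2$ and
\[
B=\Big(-\beta^{-2}\Delta_\Sp+\frac{(d-2)^2}{4}\Big)^{1/2},\qquad S=-ie^{-i\pi B},\qquad Uv=(\beta\rho)^{(d-1)/2}v .
\]
The operator $S$ is unitary on $L^2(\Sp)$. We denote the inner product of this space by $\langle\cdot,\cdot\rangle$.
\end{notation}

We have $\mathrm dx=(\beta\rho)^{d-1}\mathrm d\rho\df\theta$ and $w|\nabla v|^2=v_\rho^2+(\beta\rho)^{-2}|\nabla_\theta v|^2$. Thus $U$ is unitary from $L^2(\R^N)$ onto $L^2(\R_+\times\Sp)$, and $V=Uv$ solves
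\begin{equation}\label{Veq}
V_{tt}-V_{\rho\rho}+\rho^{-2}\big(B^2-\tfrac14\big)V=0 .
\end{equation}
The radial Hardy inequality $\frac{d-2}{2}\|\rho^{-1}v\|\le\|v_\rho\|$ gives
\begin{equation}\label{hardy}
\tfrac{d-2}{2}\|\rho^{-1}v\|\le\|\rho^{-1}Bv\|\le\|\A_0^{1/2}v\|,
\end{equation}
with norms in $L^2(\R^N)$.

\subsection{The scattering matrix}

\begin{lemma}\label{Lsphere}
Let $K,K'\subset\Sp$ be compact sets such that no point of $K$ is related to a point of $K'$.
\begin{itemize}
\item[(i)] The operator $\mathbf 1_{K'}S\,\mathbf 1_K$ is compact on $L^2(\Sp)$.
\item[(ii)] If $f\in L^2(\Sp)$, $\supp f\subset K$ and $\supp Sf\subset K'$, then $f=0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: The kernel of $S$ is real-analytic on $\{\theta\not\sim\theta'\}$.}
Let $\Pi_k$ be the projection onto spherical harmonics of degree $k$. Its kernel is a polynomial in $y=\theta\cdot\theta'$. On its range, $B$ equals
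\[
b_k=\beta^{-1}\sqrt{k(k+N-2)+(N-2+\alpha)^2/4}.
\]
The difference $b_k-k/\beta$ is a holomorphic function of $1/k$ near $0$. Put $q_0=e^{-i\pi/\beta}$. There are then an integer $k_0\ge1$ and numbers $a_j$, with $|a_j|\le Ck_0^j$, such that for $k>k_0$
\[
-ie^{-i\pi b_k}=q_0^k\sum_{j\ge0}a_jk^{-j}=a_0q_0^k+\int_0^\infty(q_0e^{-\sigma})^km(\sigma)\df\sigma,
\qquad m(\sigma)=\sum_{j\ge1}\frac{a_j\sigma^{j-1}}{(j-1)!}.
\]
Note that $|m(\sigma)|\le Ce^{k_0\sigma}$. With $\mathcal P_q=\sum_{k>k_0}q^k\Pi_k$, we get
\begin{equation}\label{Sformula}
S=\sum_{k\le k_0}S\Pi_k+a_0\mathcal P_{q_0}+\int_0^\infty\mathcal P_{q_0e^{-\sigma}}\,m(\sigma)\df\sigma .
\end{equation}
For $|q|<1$, the kernel $G(q,y)$ of $\mathcal P_q$ is the Poisson kernel
\[
|\Sp|^{-1}(1-q^2)(1-2qy+q^2)^{-N/2}
\]
minus its Taylor polynomial of degree $k_0$ in $q$. Moreover, $\mathcal P_{rq_0}\to\mathcal P_{q_0}$ strongly as $r\uparrow1$.

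Let $y_0\in[-1,1]$ with $y_0\ne\cos(\pi/\beta)$. The zeros of $1-2qy_0+q^2$ lie on the unit circle and differ from $q_0$. Hence, for $q$ in the segment $[0,1]q_0$, the function $G(q,\cdot)$ is holomorphic in a fixed complex neighborhood of $y_0$, where it is bounded by $C|q|^{k_0+1}$. The integral of the kernels in \eqref{Sformula} therefore converges uniformly in that neighborhood. This proves the claim.

{\it Step 2: Conclusion.}
The operator in (i) has a bounded kernel, so it is compact. In (ii) we may assume $K\ne\emptyset$. Then $K'\ne\Sp$, because every direction is related to some direction. By Step 1, $Sf$ is analytic near $K'$. It vanishes on the nonempty open set $\Sp\setminus K'$. Thus $Sf$ is analytic on the connected manifold $\Sp$, and so it vanishes identically. Since $S$ is unitary, $f=0$.
\end{proof}

\subsection{Radiation fields}

On each spherical harmonic, $\A_0$ is diagonalized by the Hankel transform \cite{CT}. Thus
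\begin{equation}\label{hankel}
V(t,\rho)=2\operatorname{Re}\int_0^\infty e^{-it\tau}\sqrt{\tau\rho}\,J_B(\tau\rho)\,c(\tau)\df\tau,\qquad E(v)=2\|\tau c\|^2_{L^2(\R_+\times\Sp)},
\end{equation}
where $2c$ is the Hankel transform of $U\big(v(0)+i\A_0^{-1/2}v_t(0)\big)$.

Write $\widehat h(\tau)=(2\pi)^{-1/2}\int e^{i\tau s}h(s)\df s$. The \emph{radiation fields} of $v$ are the real functions $h^\pm\in L^2(\R\times\Sp)$ defined by
\[
\widehat{h^\pm}(\tau)=-i\tau\, e^{\mp i\pi(B/2+1/4)}c(\tau),\qquad\tau>0 .
\]
They satisfy
\begin{equation}\label{scatter}
\|h^\pm\|^2_{L^2}=E(v),\qquad \widehat{h^+}(\tau)=S\,\widehat{h^-}(\tau)\quad\text{for }\tau>0 .
\end{equation}
We include the proof of the following standard fact.

\begin{lemma}\label{Lrad}
As $t\to\pm\infty$, the functions
\[
Uv_t-h^\pm(t\mp\rho,\theta),\qquad Uv_\rho\pm h^\pm(t\mp\rho,\theta),\qquad \rho^{-1}U\nabla_\theta v
\]
tend to zero in $L^2(\R_+\times\Sp)$.
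\end{lemma}

\begin{proof}
By density and \eqref{scatter}, we may assume that $c$ has finitely many spherical harmonics, with coefficients in $C_0^\infty(\R_+)$. Insert in \eqref{hankel} the expansion
\[
\sqrt z\,J_b(z)=\sqrt{2/\pi}\,\cos(z-\pi b/2-\pi/4)+O(1/z),
\]
which may be differentiated once with the same error. This gives the three limits in $L^2(\{\rho>|t|/2\})$. The energy in this region then tends to $\|h^\pm\|^2=E(v)$. Hence the energy in the remaining region tends to zero.
\end{proof}

We need a rate of convergence that does not depend on the frequency.

\begin{lemma}\label{Lrate}
Let the data $(v^0,v^1)$ of $v$ at $t=0$ be supported in $\{\rho<1\}$, and let $a\in C_0^1((-1,1)\times\Sp)$. Then, for $\pm t\ge2$,
\[
\Big|\int a(t\mp\rho,\theta)\,e(v)(t)\df x-\iint a\,|h^\pm|^2\df s\df\theta\Big|\le\frac{C_a}{|t|}E(v).
\]
\end{lemma}

\begin{proof}
By density, take $v^0,v^1\in C_0^\infty(\{0<\rho<1\})$. Let $Z=t\pt_t+\rho\pt_\rho$. By separation of variables and by scaling, $Bv$ and $Zv$ solve \eqref{cone}. Their data are $(Bv^0,Bv^1)$ and $(\rho v^0_\rho,\ v^1+\rho v^1_\rho)$.

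By \eqref{hardy}, $\|Bv^0\|+\|\rho v^0_\rho\|\le C\|\A_0^{1/2}v^0\|$. For a test function $\phi$, \eqref{hardy} also gives
\[
\Big|\int(Bv^1)\phi\df x\Big|+\Big|\int(v^1+\rho v^1_\rho)\phi\df x\Big|
\le\|\rho v^1\|\Big(\|\rho^{-1}B\phi\|+\|(d-1)\rho^{-1}\phi+\phi_\rho\|\Big)\le C\|v^1\|\,\|\A_0^{1/2}\phi\| .
\]
Every solution $z$ of \eqref{cone} satisfies $\|z(t)\|\le\|z(0)\|+\|\A_0^{-1/2}z_t(0)\|$. Consequently,
\begin{equation}\label{BZ}
\|Bv(t)\|^2+\|Zv(t)\|^2\le CE(v)\quad\text{for all }t .
\end{equation}

Take the upper sign; the other case is the same. From $\pt_te(v)=\Div(wv_t\nabla v)$ we get
\[
\frac{\mathrm d}{\mathrm dt}\int a(t-\rho,\theta)e(v)\df x
=\int\Big[\frac{\pt_sa}{2}\Big((v_t+v_\rho)^2+\frac{|\nabla_\theta v|^2}{\beta^2\rho^2}\Big)-\frac{v_t\,\nabla_\theta a\cdot\nabla_\theta v}{\beta^2\rho^2}\Big]\df x .
\]
On the support of the integrand, $|\rho-t|<1$. Also, $t(v_t+v_\rho)=Zv+(t-\rho)v_\rho$. By \eqref{BZ}, the right side is therefore at most $C_at^{-2}E(v)$ in absolute value. We integrate from $t$ to $\infty$ and use Lemma \ref{Lrad}.
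\end{proof}

\subsection{Weakly convergent sequences}

\begin{lemma}\label{Lseq}
Let $v_n$ solve \eqref{cone}, with data at $t=0$ supported in $\{\rho<1\}$ and tending weakly to zero in the energy space. Suppose that $v_n$ has defect measure $\mu'$ and radiation fields $h_n^\pm$. Let $\phi\in C_0^\infty(-1,1)$ be real.
\begin{itemize}
\item[(i)] For $a\in C_0^1((-1,1)\times\Sp)$, with $(s,\theta^\pm)$ as in Notation \ref{Nlabel},
\[
\lim_{n\to\infty}\iint a\,|h_n^\pm|^2\df s\df\theta=\int_{\{1<\pm t<2\}}a(s,\theta^\pm)\df\mu' .
\]
\item[(ii)] Let $\psi\in C^\infty(\Sp)$. If $\supp\mu'$ contains no outgoing half-line with $(s,\theta^+)\in\supp\phi\times\supp\psi$, then $\langle\phi h_n^+,\psi\rangle\to0$ in $L^2(\R)$. The same holds for incoming half-lines and $h_n^-$.
\item[(iii)] $\widehat{\phi h_n^+}-S\,\widehat{\phi h_n^-}\to0$ in $L^2(\R_+\times\Sp)$.
\end{itemize}
\end{lemma}

\begin{proof}
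By \eqref{hardy} and Rellich's theorem, the set $\{z\colon\|\A_0^{1/2}z\|\le1\}$ is precompact in $L^2(\{\rho<1\})$. Hence
\begin{equation}\label{delta}
\sup_t\|v_n(t)\|\le\delta_n:=\|v_n(0)\|+\|\A_0^{-1/2}\pt_tv_n(0)\|\to0 .
\end{equation}
By finite speed of propagation, $\rho\le1+|t|$ on $\supp\mu'$. Following a half-line back to $t=0$, we see that $\supp\mu'\cap\{t>1\}$ contains no point of an incoming half-line. So $\theta^+$ is defined on this set. In (i) and (ii) we treat the upper sign; the other case is symmetric.

{\it Proof of (i).} Average Lemma \ref{Lrate} over $L<t<L+1$, where $L\ge2$, and use Lemma \ref{Lmeasure}(a). This gives
\[
\limsup_{n\to\infty}\Big|\iint a|h_n^+|^2-\int_{\{L<t<L+1\}}a(t-\rho,\theta)\df\mu'\Big|\le\frac CL .
\]
Outgoing half-lines with $s\ge1$ do not contribute to the second integral. All other geodesics that meet $\supp\mu'\cap\{t>1\}$ avoid the origin for $t>1$. By invariance of $\mu'$, we may transport that integral back to $\{1<t<2\}$. We then let $L\to\infty$, using \eqref{label} and dominated convergence.

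{\it Proof of (ii).} Let $V_n=Uv_n$. For $t\ge2$ set
\[
Y_n(t,s)=\tfrac12\phi(s)\,\big\langle(\pt_t-\pt_\rho)V_n,\psi\big\rangle\big|_{\rho=t-s}.
\]
By \eqref{Veq}, $\pt_tY_n=-\frac12\phi\,\rho^{-2}\langle V_n,(B^2-\frac14)\psi\rangle$. Thus $\|\pt_tY_n(t)\|_{L^2(\R)}\le C\delta_nt^{-2}$. By Lemma \ref{Lrad}, $Y_n(t)\to\langle\phi h_n^+,\psi\rangle$ in $L^2(\R)$ as $t\to\infty$. It therefore suffices to show that $Y_n\to0$ in $L^2((2,3)\times\R)$.

Take a cut-off $\kappa\in C_0^\infty(1,4)$ equal to $1$ on $[2,3]$, and put
\[
z_n=\kappa(t)\phi(t-\rho)\overline{\psi(\theta)}\,(\pt_t-\pt_\rho)V_n .
\]
This sequence has fixed compact support and tends weakly to zero in $L^2$. Let $\eta$ be the variable dual to $\theta$. The radial geodesics are exactly those with $\eta=0$. By hypothesis, $\supp\mu'$ does not meet $\{\eta=0\}$ over the support of the cut-offs. Hence there is a properly supported operator $P$ of order $0$, with symbol equal to $1$ near $\{\eta=0\}$, such that $Pz_n\to0$ in $L^2$.

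Since $\Delta_\Sp$ is elliptic where $\eta\ne0$, we can write $1-P=\Delta_\Sp P_{-2}+P_{-1}$, with $P_{-j}$ properly supported and of order $-j$. The term $\Delta_\Sp P_{-2}z_n$ has integral zero over $\Sp$, and $P_{-1}z_n\to0$ in $L^2$ by compactness. Thus $\int_\Sp z_n\df\theta\to0$ in $L^2$, as required.

{\it Proof of (iii).} By \eqref{scatter}, $\widehat{h_n^+}-S\widehat{h_n^-}$ vanishes on $\R_+$. By \eqref{hankel} and \eqref{delta}, $\|\sigma^{-1}\widehat{h_n^\pm}(\sigma)\|_{L^2(\R\times\Sp)}\le C\delta_n$. So, for $\tau>0$, the $L^2(\Sp)$ norm of the difference in (iii) is at most
\[
C\delta_n\Big(\int_{-\infty}^0\sigma^2|\widehat\phi(\tau-\sigma)|^2\df\sigma\Big)^{1/2}\le\frac{C\delta_n}{1+\tau}.\qedhere
\]
\end{proof}

\section{Observability}\label{S4}

\subsection{Propagation through the degenerate point}

Let $u_n$ and $\mu$ be as in Lemma \ref{Lmeasure}. For $s\in(0,T)$, let $F^+(s)\subset\Sp$ be the set of directions of the outgoing half-lines that leave the origin at time $s$ and lie in $\supp\mu$ near the origin. Define $F^-(s)$ in the same way with incoming half-lines. The sets $\{(s,\theta)\colon\theta\in F^\pm(s)\}$ are closed in $(0,T)\times\Sp$.

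\begin{proposition}\label{Ptip}
Assume that $\Lambda_\Ga$ has measure zero, that $T>T_\Ga$, and that $\chi\pt_\nu u_n\to0$ in $L^2(\Sigma)$. Let $t_0\in(0,T)$. Then every point of $F^+(t_0)$ is related to a point of $F^-(t_0)$, and every point of $F^-(t_0)$ is related to a point of $F^+(t_0)$.
\end{proposition}

\begin{proof}
By time reversal, it suffices to prove the first assertion. Suppose that $\theta_0\in F^+(t_0)$ is related to no point of $F^-(t_0)$. Choose an open set $O\supset F^-(t_0)$, a compact neighborhood $K$ of $\overline O$, and a compact neighborhood $K'$ of $\theta_0$, such that no point of $K$ is related to a point of $K'$. The sets $O$ and $K$ may be empty.

{\it Step 1: Choice of a scale.}
Take $\e\in(0,1)$ with $\{\rho\le2\e\}\subset\Om$, $[t_0-\e,t_0+\e]\subset(0,T)$ and $T-\e>T_\Ga$. If $\e$ is small enough, the following also holds:
\begin{quote}
$(*)$ $F^-(s)\subset O$ for $|s-t_0|\le\e$. Moreover, $\theta^-\in O$ for every nonradial geodesic that lies in $\supp\mu\cap\{\rho\le\e\}$ at time $t_0$.
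\end{quote}
Otherwise there would be geodesics in $\supp\mu$ with $p\to0$, $s\to t_0$ and $\theta^-\to\theta\notin O$. By \eqref{geod}, at a fixed time slightly before $t_0$ they would converge to a point of the incoming half-line $(t_0,\theta)$. Since $\supp\mu$ is closed, this gives $\theta\in F^-(t_0)$, a contradiction.

{\it Step 2: Reduction to the whole space.}
Let $\zeta\in C_0^\infty(\{\rho<\e\})$ be equal to $1$ for $\rho\le\e/2$. Let $v_n$ solve \eqref{cone} with data $\zeta\,(u_n,\pt_tu_n)$ at time $t_0$. After extraction, $v_n$ has a defect measure $\mu'$. We apply Lemma \ref{Lseq} with the time origin moved to $t_0$. Fix a real $\phi\in C_0^\infty(t_0-\e/2,t_0+\e/2)$ with $\phi(t_0)=1$.

The difference $v_n-\zeta u_n$ has zero data at $t_0$. Its source $-[\A,\zeta]u_n$ is bounded in $L^\infty_tL^2_x$ and supported in $\{\rho\ge\e/2\}$. Hence $v_n=u_n$ where $\rho+|t-t_0|<\e/2$. Therefore, for $s\in\supp\phi$, the directions of the half-lines in $\supp\mu'$ form exactly the sets $F^\pm(s)$.

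Next, a nonradial geodesic in $\supp\mu'$ lies in $\{0<\rho\le\e\}$ at time $t_0$. We claim that it belongs to $\supp\mu$ at that time. If not, take a small neighborhood of its position and velocity at time $t_0$, and let $W_\delta$ be its flow-out for $|t-t_0|<\delta$. For small $\delta$, the measure $\mu$ vanishes on $W_\delta$. So on $W_\delta$, the measure $\mu'$ is the defect measure of $v_n-\zeta u_n$. This difference has energy at most $C|t-t_0|^2$ at time $t$, whence $\mu'(W_\delta)\le C\delta^3$. By invariance, $\mu'(W_\delta)$ is proportional to $\delta$. Thus it is zero, a contradiction.

By $(*)$, we conclude that $\theta^-\in O$ for all nonradial geodesics and incoming half-lines in $\supp\mu'$ with $s\in\supp\phi$. Let $f_n^\pm$ be the restriction of $\widehat{\phi h_n^\pm}$ to $\tau>0$. Apply Lemma \ref{Lseq}(i) with $a=\phi(s)^2\kappa(\theta)$, where $\kappa\ge0$ is smooth, vanishes on $O$, and equals $1$ outside $K$. Together with Lemma \ref{Lseq}(iii), this gives
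\begin{equation}\label{inK}
\mathbf 1_{\Sp\setminus K}f_n^-\to0\quad\text{and}\quad f_n^+-Sf_n^-\to0\qquad\text{in }L^2(\R_+\times\Sp).
\end{equation}

{\it Step 3: Every fixed angular mode tends to zero.}
The sequence $f_n^-$ is bounded, so
\[
\mathcal M=\{\psi\in L^2(\Sp)\colon\langle f_n^-,\psi\rangle\to0\text{ in }L^2(\R_+)\}
\]
is a closed subspace. We show that $\mathcal M=L^2(\Sp)$.

Consider the compact sets $K_\pm=\bigcup_{s\in\supp\phi}F^\pm(s)$. By Lemma \ref{Lseq}(ii) and \eqref{inK}, the space $\mathcal M$ contains $C_0^\infty(\Sp\setminus K_-)$ and $S^*C_0^\infty(\Sp\setminus K_+)$. Suppose that $f\ne0$ is orthogonal to $\mathcal M$. Then $\supp f\subset K_-$ and $\supp Sf\subset K_+$. By Lemma \ref{Lsphere}(ii), there are
\[
\theta\in\supp f\quad\text{and}\quad\theta'\in\supp Sf\qquad\text{with }\theta\sim\theta'.
\]

Every neighborhood of $\theta$ meets $\supp f$ in a set of positive measure. Hence $\theta$ is a limit of points $\theta_j\in K_-\setminus\Lambda_\Ga$, say $\theta_j\in F^-(s_j)$ with $s_j\in\supp\phi$. Follow the corresponding generalized geodesic backward in time. By Lemma \ref{Lmeasure}(c),(d), it is unobserved until it reaches $t=0$ or the origin. It cannot reach the origin at a positive time, because $\theta_j\notin\Lambda_\Ga$. It is therefore unobserved for a time $s_j>t_0-\e/2$.

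By Lemma \ref{Lcompact}, some unobserved ray of length $t_0-\e/2$ arrives at the origin along $\R_+\theta$. In the same way, some unobserved ray of length $T-t_0-\e/2$ leaves the origin along $\R_+\theta'$. Since $\theta\sim\theta'$, they join to form an unobserved ray of length $T-\e>T_\Ga$. This is impossible, so $\mathcal M=L^2(\Sp)$.

Approximating by operators of finite rank, we deduce that
\begin{equation}\label{compactzero}
\mathcal Cf_n^-\to0\ \text{ in }L^2(\R_+\times\Sp)\quad\text{for every compact operator $\mathcal C$ on }L^2(\Sp).
\end{equation}

{\it Step 4: Conclusion.}
By \eqref{inK}, \eqref{compactzero} and Lemma \ref{Lsphere}(i),
\[
\mathbf 1_{K'}f_n^+=\mathbf 1_{K'}S\,\mathbf 1_Kf_n^-+o(1)\to0 .
\]
Since $\phi h_n^+$ is real, it follows that $\phi h_n^+\to0$ in $L^2(\R\times K')$. Take $a=\phi(s)^2\kappa(\theta)$, where now $\kappa\ge0$ is smooth, supported in $K'$, and positive at $\theta_0$. Lemma \ref{Lseq}(i) gives
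\[
\int_{\{1<t-t_0<2\}}a(s,\theta^+)\df\mu'=0 .
\]
But the outgoing half-line $(t_0,\theta_0)$ lies in $\supp\mu'$, and the integrand is continuous and positive near it. This contradiction completes the proof.
\end{proof}

\subsection{The observability inequality}

\begin{theorem}\label{Tobs}
Assume \eqref{H}. If $\Lambda_\Ga$ has measure zero and $T>T_\Ga$, then \eqref{obs} holds.
\end{theorem}

\begin{proof}
{\it Step 1: Observability up to a compact term.} We claim that, for every $T>T_\Ga$,
\begin{equation}\label{weak}
E(u)\le C\Big(\|\chi\pt_\nu u\|_{L^2(\Sigma)}^2+\|(u,u_t)(0)\|^2_{L^2(\Om)\times H^{-1}(\Om;w)}\Big).
\end{equation}
Otherwise there are solutions $u_n$ with $E(u_n)=1$ for which both terms on the right tend to zero. Their data tend weakly to zero. Let $\mu$ be given by Lemma \ref{Lmeasure}.

Suppose that $\supp\mu$ has a point with $0<t<T$. Follow the generalized geodesic through it in both time directions. Whenever it reaches the origin, Proposition \ref{Ptip} continues it inside $\supp\mu$ in a related direction. This happens only finitely often, since the curve must reach $\pt\Om$ between two visits to the origin. By Lemma \ref{Lmeasure}(d), we obtain an unobserved ray on $(0,T)$, contrary to $T>T_\Ga$. Hence $\mu=0$ for $0<t<T$. By Lemma \ref{Lmeasure}(b), $u_n\to0$ in $H^1$ on compact subsets of $(0,T)\times(\overline\Om\setminus\{0\})$.

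It remains to exclude concentration at the origin. Take a ball $D=\{\rho<\delta\}\Subset\Om$ with $\delta<T/8$, and $\zeta\in C_0^\infty(D)$ equal to $1$ near $0$. There are times $t_n\in(T/4,T/2)$ at which the energy of $(1-\zeta)u_n$ tends to zero. The function $\zeta u_n$ solves the equation in $D$ with a source tending to zero in $L^2((T/4,3T/4)\times D)$, and its normal derivative vanishes.

Consider the free solution in $D$ with the same data as $\zeta u_n$ at time $t_n$. By \eqref{hidden}, its normal derivative tends to zero in $L^2((t_n,t_n+T/4)\times\pt D)$. Since $T/4>2\delta$, Lemma \ref{Lmult} in $D$ shows that its energy tends to zero. Thus $E(u_n)\to0$, a contradiction.

{\it Step 2: Removal of the compact term.} We follow \cite{BLR}. Let $\mathcal N$ be the space of solutions with $\chi\pt_\nu u=0$ on $\Sigma$. By \eqref{weak} and the compact embedding, $\mathcal N$ is finite-dimensional.

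For $u\in\mathcal N$, apply \eqref{weak}, with a time in $(T_\Ga,T)$, to the difference quotients of $u$ in $t$. They are bounded in energy, so $\pt_tu\in\mathcal N$. If $\mathcal N\ne\{0\}$, then $\pt_t$ has an eigenvector in the complexification of $\mathcal N$. This yields an eigenfunction $\Phi$ of $\A$ with $\pt_\nu\Phi=0$ on $\Ga$. The set $\Ga$ is not empty, because $T_\Ga<\infty$. Elliptic unique continuation in the connected set $\Om\setminus\{0\}$ gives $\Phi=0$. Hence $\mathcal N=\{0\}$.

If \eqref{obs} failed, there would be solutions with $E(u_n)=1$ and $\chi\pt_\nu u_n\to0$. Every weak limit would lie in $\mathcal N$, so the data would tend to zero in $L^2(\Om)\times H^{-1}(\Om;w)$. This contradicts \eqref{weak}.
\end{proof}

\subsection{Optimality of the time}

\begin{theorem}\label{Tlower}
Assume \eqref{H}. If $\Lambda_\Ga=\emptyset$ or $1/\beta$ is an integer, then \eqref{obs} fails for every $T<T_\Ga$.
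\end{theorem}

\begin{proof}
Choose an unobserved ray $\gamma$ defined near a compact interval $J$ whose interior contains $[0,T]$. We may assume that $\gamma\ne0$ at the endpoints of $J$.

{\it Step 1: Approximation of the ray.}
We claim that $\gamma$ is a uniform limit on $J$ of generalized geodesics that avoid the origin and pass through interior points of $\Om$. If $\gamma$ avoids the origin, this follows from continuity of the flow.

Otherwise, near a passage through the origin, $\gamma$ is given by \eqref{geod} with $p=0$. Replace $p$ by a small positive number, and extend the resulting curve to a ray on $J$. By Lemma \ref{Lcompact}, every limit as $p\to0$ is a ray that agrees with $\gamma$ near this passage.

If $\Lambda_\Ga=\emptyset$, then $\gamma$ has no other passage, so the limit is $\gamma$. The claim follows in this case. If $1/\beta$ is an integer, each direction is related to exactly one direction. Rays then continue uniquely, so the limit is again $\gamma$. For small $p$, the perturbed ray has fewer passages than $\gamma$, and the claim follows by induction on their number.

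{\it Step 2: Concentration.}
We construct solutions of \eqref{free} such that
\begin{equation}\label{conc}
E(u_n)=1,\qquad e(u_n)\df x\df t\rightharpoonup\delta_{\gamma(t)}\df t\quad\text{on }J\times\overline\Om .
\end{equation}
By Step 1 and a diagonal argument, it suffices to do so for a generalized geodesic $\gamma$ that avoids a ball $\{|x|\le2r\}\subset\Om$ and has a point $x_1=\gamma(t_1)\in\Om$.

Replace $w$ by a smooth positive coefficient equal to $w$ for $|x|\ge r$. At time $t_1$, take as data the real part of the usual wave packet
\[
n^{N/4-1}\kappa\big(\sqrt n\,(x-x_1)\big)\,e^{in\xi_1\cdot x}\,(1,-in),\qquad \xi_1=\dot\gamma(t_1)/w(x_1),\quad 0\ne\kappa\in C_0^\infty(\R^N),
\]
normalized to have energy one. Near $t_1$ the defect measure is carried by $\gamma$. By Lemma \ref{Lmeasure}(b),(c) and conservation of energy, these solutions satisfy \eqref{conc}.

Multiply them by a cut-off that vanishes for $|x|\le r$ and equals $1$ for $|x|\ge2r$. The products solve \eqref{free} up to a source tending to zero in $L^2(J\times\Om)$. By Duhamel's formula, they differ from exact solutions by $o(1)$ in energy. This proves \eqref{conc}.

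{\it Step 3: The observation tends to zero.}
We return to the unobserved ray $\gamma$ and a sequence satisfying \eqref{conc}. It tends weakly to zero, since its energy concentrates on a null set. Its defect measure lies over the graph of $\gamma$. By invariance, it is carried by $\omega=\dot\gamma(t)$ over $\Om\setminus\{0\}$.

Fix $(t_1,x_1)\in[0,T]\times\Ga$. Use \eqref{rellich} on $J$ with $X=\zeta(t,x)\mathbf n(x)$. Here $\mathbf n$ is a smooth extension of $\nu$, and $\zeta\ge0$ is a cut-off with small support, equal to $1$ near $(t_1,x_1)$.

If $\gamma(t_1)\ne x_1$, the right side of \eqref{rellich} tends to zero by \eqref{conc}. If $\gamma(t_1)=x_1$, then $\gamma$ is an ordinary geodesic near $t_1$. Thus $\xi=\dot\gamma/w(\gamma)$ satisfies $\dot\xi=-\frac12|\xi|^2\nabla w$. By \eqref{H}, the contact time $t_1$ is isolated, so the limit in \eqref{conc} gives no mass to the boundary within $\supp\zeta$. By Lemma \ref{Lmeasure}(a), the right side of \eqref{rellich} tends to
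\[
\int_J\Big(w\,\xi\cdot(DX)\xi+X_t\cdot\xi-\frac12(X\cdot\nabla w)|\xi|^2\Big)\df t
=\int_J\frac{\mathrm d}{\mathrm dt}\big[X(t,\gamma(t))\cdot\xi(t)\big]\df t=0 .
\]
Hence $\pt_\nu u_n\to0$ in $L^2$ on compact subsets of $[0,T]\times\Ga$. For $\delta>0$, the set $\{|\chi|\ge\delta\}$ is compact in $\Ga$. So \eqref{hidden} gives $\limsup_n\|\chi\pt_\nu u_n\|_{L^2(\Sigma)}\le C\delta$. Since $\delta$ is arbitrary and $E(u_n)=1$, inequality \eqref{obs} fails.
\end{proof}

\subsection{Exact null controllability}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Controllability is equivalent to \eqref{obs}, so Theorem \ref{T1} follows from Theorems \ref{Tobs} and \ref{Tlower}. Theorem \ref{T2} follows from Theorem \ref{T1} and Lemma \ref{Lconvex}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The boundary is analytic, and $\Ga=\Ga_0=\pt\Om$. The only points with $\rho=R$ are the two ends of the longest axis, and $\cos(\pi/\beta)\ne\pm1$. Theorem \ref{T2} gives $T_\Ga<2R$ and controllability for $T>T_\Ga$.

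By symmetry, the longest axis is a geodesic of $w_\e^{-1}\mathrm dx^2$. Its length in $\Om$ is at least $2R-2\e^\beta/\beta$, which exceeds $T$ for small $\e$. Propagation of defect measures remains valid for positive $C^2$ coefficients \cite{Burq}. So the wave packets in Step 2 of the proof of Theorem \ref{Tlower} concentrate on a compact part of the open axis for a time longer than $T$. By \eqref{rellich}, their normal derivatives tend to zero in $L^2(\Sigma)$. Thus observability fails for the coefficient $w_\e$.
\end{proof}

\begin{remark}
The ratio $2R/T_\Ga$ in Corollary \ref{C1} can be arbitrarily close to $2$. Keep the longest axis fixed and let the others shrink to zero. Unobserved rays have the form \eqref{geod}, and their limits lie on the longest axis. Since $\cos(\pi/\beta)\ne\pm1$, such a limit cannot pass through the origin. Hence $T_\Ga\to R$.
\end{remark}

\begin{remark}\label{Rsmall}
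Let $\alpha<1$, and let $x_0\in\pt\Om$ not be parallel to $\nu(x_0)$. Then $\Ga_j=\{x\in\pt\Om\colon|x-x_0|>1/j\}$ satisfies $T_{\Ga_j}<\infty$ and $\Lambda_{\Ga_j}=\emptyset$ for large $j$.

Indeed, $\pi/\beta<2\pi$, so the curves \eqref{geod} do not intersect themselves. A ray unobserved by $\pt\Om\setminus\{x_0\}$ therefore visits $x_0$ at most once, and its length is at most $4R$. It cannot return to the origin, since that would require normal incidence at $x_0$. Lemma \ref{Lcompact} then gives the assertion for large $j$. When $\Ga_0=\pt\Om$, both parts of Theorem \ref{T1} thus apply to a control region strictly smaller than $\Ga_0$.
\end{remark}

\section{Concluding Remarks}\label{S5}

Under \eqref{H}, for continuous cut-offs with $\Ga\supset\Ga_0$, the degenerate point affects the minimal control time through a single turning rule with angle $2\pi/(2-\alpha)$. A radial regularization also lets rays go straight through the origin. This explains Corollary \ref{C1}.

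Several cases are not settled here. We say nothing about the critical time $T=T_\Ga$. The lower bound uses the continuity of $\chi$, so for the cut-off $\mathbf 1_\Ga$ we prove in general only that $T>T_\Ga$ suffices. For boundaries that are merely $C^2$, we have only the time $T>2R$ of Lemma \ref{Lmult}. If $\Lambda_\Ga$ is a nonempty null set and $2/(2-\alpha)$ is not an integer, we do not know whether $T_\Ga$ is minimal. Finally, Step 3 of Proposition \ref{Ptip} does not apply when $\Lambda_\Ga$ has positive measure, as for a ball centered at the origin with an uncontrolled open cap.

\end{document}
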